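# Archimedean copula estimation and model selection via the simplex part without monotonicity of the family

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qu, Zhou and Shen (2010) estimate an Archimedean copula by making the simplex part of the transformed data as nearly uniform as possible. Their strong consistency theorem requires two dimensions, known margins and a compositionally monotonic one-parameter family. We prove that a rank-based extension of their Cramér–von Mises estimator is strongly consistent over an arbitrary class of generators containing the true one. It suffices that the dimension is $d\ge4$ and the true generator is strict, or that $d\ge3$ and it is completely monotone. For $d=2$ this is false, but adding a bivariate radial criterion gives consistency for every generator and every $d\ge2$. For $d\ge4$ and a completely monotone true generator, we bound the $L^2$ error of the bivariate copula by the square root of a Kolmogorov simplex discrepancy, up to a logarithm, and show that the exponent $1/2$ is optimal. Under an additional tail condition, the minimizer of this discrepancy converges at the rate $n^{-1/4}$, up to logarithms.

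*Keywords:* Archimedean copula; $l_1$-norm symmetric distribution; Minimum distance estimation; Identifiability; Radial distribution

## 1. Introduction

A copula describes the dependence in a continuous random vector separately from its margins. Archimedean copulas are widely used in insurance, finance and survival analysis because a single univariate function, the generator, specifies them in any dimension. McNeil and Nešlehová (2009) showed that the inverse generator maps such a copula to an $l_1$-norm symmetric distribution, that is, to the product of a radial variable and an independent uniform point of the unit simplex.

Qu et al. (2010) turned this decomposition into a statistical method. They estimate the parameter by minimizing a Cramér–von Mises distance between the simplex part and the uniform law, and then choose a family by a Radial Information Criterion (RIC). Their main result, Theorem 2, gives strong consistency for bivariate data with known margins in a one-parameter family that they call compositionally monotonic. The use of ranks, the multivariate extension and the selection rule are supported by simulation. Hering and Hofert (2015) and Hofert et al. (2013) developed related tests and parametric estimators, in which the radial part may be dropped in high dimensions to save computation. To our knowledge, it has not been determined whether the simplex part alone identifies the generator.

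Consistent estimation by other means is well established. Tsukahara (2005) studied parametric minimum distance estimators based on the empirical copula. Genest and Rivest (1993) and Genest et al. (2011) built nonparametric estimators on the Kendall distribution, and Dietrich (2026) proved that this distribution determines an Archimedean copula in every dimension. The Kendall distribution is the law of a function of the radial part, so these results do not address the simplex part. They also differ from identification by the RIC, which transforms the data with the candidate generator instead of the true one.

In this paper we remove the monotonicity assumption. Our main result, Theorem 4, gives strong consistency from ranks over any class of generators that contains the true generator $\psi$, with no parametrization or compactness, in each of the following cases:

1. $d\ge4$ and $\psi$ is strict;
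2. $d\ge3$ and $\psi$ is completely monotone;
3. $d\ge2$ and every candidate is comparable with $\psi$ (Definition 1), which includes the setting of Qu et al.;
4. $d\ge2$ and a bivariate RIC term is added to the criterion, with no condition on $\psi$.

The first three cases use the simplex part only. The dimension in the second case cannot be lowered, and in no dimension do pairs of coordinates suffice (Proposition 1).

When the true copula is the independence copula, the identification statements behind cases 2 and 4 reduce to characterizations of the exponential law by Kotlarski (1967) and by Kotz and Steutel (1988). The difficulty here is that the coordinates are dependent and the unknown transformation is nonlinear.

Section 2 recalls the decomposition and defines the criteria. Section 3 proves identification, consistency and a rate of convergence. Section 4 gives examples, including one that shows sharpness, and Section 5 concludes.

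## 2. Archimedean copulas and the two criteria

### 2.1. Generators and $l_1$-norm symmetric distributions

A generator is a continuous non-increasing function $\varphi:[0,\infty)\to[0,1]$ with $\varphi(0)=1$ and $\varphi(\infty)=0$ that is strictly decreasing where it is positive. Put $x_\varphi=\inf\{x:\varphi(x)=0\}$. The generator is *strict* if $x_\varphi=\infty$. We write
$$C_\varphi(u_1,\dots,u_d)=\varphi\big(\varphi^{-1}(u_1)+\dots+\varphi^{-1}(u_d)\big).$$
This function is unchanged when $\varphi(x)$ is replaced by $\varphi(cx)$, $c>0$.

Let $\mathcal G_d$ be the class of $d$-monotone generators, those for which $(-1)^k\varphi^{(k)}\ge0$ for $k\le d-2$ and $(-1)^{d-2}\varphi^{(d-2)}$ is non-increasing and convex. Thus $\mathcal G_2$ consists of the convex generators, and its members satisfy
$$y|\varphi'(y)|\le1\ \text{ a.e.},\qquad \varphi((1-w)y)\le\varphi(y)+w\quad(0\le w\le1).\tag{1}$$

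**Lemma 1** (McNeil and Nešlehová, 2009). *The function $C_\psi$ is a $d$-dimensional copula if and only if $\psi\in\mathcal G_d$. This holds if and only if $\psi(x)=E(1-x/R)_+^{d-1}$ for a random variable $R>0$. If $U\sim C_\psi$ and $X_j=\psi^{-1}(U_j)$, then*
$$P(X_1>x_1,\dots,X_d>x_d)=\psi(x_1+\dots+x_d),$$
*and $X$ is distributed as $RS_d$, where $S_d$ is uniform on the unit simplex and independent of $R$. In particular, $X_1/(X_1+X_2)$ is uniform on $(0,1)$, and $P(X_1+X_2>x)=\psi(x)-x\psi'(x)$ for almost every $x$.*

If $\psi$ is completely monotone, then $\psi(x)=Ee^{-Mx}$ for a frailty $M>0$. We may then take the $X_j$ to be independent exponential variables with rate $M$, given $M$ (Marshall and Olkin, 1988).

The norms $\|C_\varphi-C_\psi\|_p$ refer to the bivariate copulas on $[0,1]^2$. By associativity and the Lipschitz property of copulas, the uniform distance between the $d$-dimensional copulas is at most $(d-1)\|C_\varphi-C_\psi\|_\infty$.

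### 2.2. The simplex and radial criteria

Throughout, $U\sim C_\psi$ with $\psi\in\mathcal G_d$, and $\varphi\in\mathcal G_2$ is a candidate. Put $X_j=\psi^{-1}(U_j)$ and $Y_j=\varphi^{-1}(U_j)$. For $0<w\le1/2$ let
$$Z_w=\min\Big\{\frac{Y_1}{1-w},\frac{Y_2}{w}\Big\},\qquad Z'_w=\min\Big\{\frac{Y_3}{1-w},\frac{Y_4}{w}\Big\},$$
$$V_{2,w}=V_2=\frac{Y_1}{Y_1+Y_2},\qquad V_{3,w}=\frac{Z_w}{Z_w+Y_3},\qquad V_{4,w}=\frac{Z_w}{Z_w+Z'_w}.$$
The index $k$ of $V_{k,w}$ is the number of coordinates used, and it ranges over $2\le k\le\min(d,4)$. These variables depend only on the simplex part $Y/\|Y\|_1$. If $\varphi=\psi$, the pairs $(Z_w,Y_3)$ and $(Z_w,Z_w')$ have survival function $\psi(z+z')$, so every $V_{k,w}$ is uniform by Lemma 1.

Let $F_{k,w}$ be the distribution function of $V_{k,w}$. The Cramér–von Mises and Kolmogorov simplex criteria are
$$D(\varphi)=\sum_k\int_0^{1/2}\!\!\int_0^1\big(F_{k,w}(t)-t\big)^2\,dt\,dw,\qquad \Delta(\varphi)=\max_k\sup_{w,t}|F_{k,w}(t)-t|.$$
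Since $V_{k,w}$ is continuous in $w$, $D(\varphi)=0$ implies $\Delta(\varphi)=0$.

Let $H_\varphi$ and $K_\varphi$ be the distribution functions of $\varphi(Y_1+Y_2)=C_\varphi(U_1,U_2)$ when $(U_1,U_2)$ has copula $C_\psi$ and $C_\varphi$, respectively. We use the bivariate RIC on the probability scale:
$$\mathrm{RIC}(\varphi)=\int_0^1\big(H_\varphi(t)-K_\varphi(t)\big)^2dt .$$

The data are an i.i.d. sequence with continuous margins and copula $C_\psi$. The pseudo-observations $\hat U_1,\dots,\hat U_n$ are the componentwise ranks divided by $n+1$. Replacing the law of $U$ by their empirical law gives $F^n_{k,w}$, $D_n$, $\Delta_n$ and $\mathrm{RIC}_n$. All results below also hold, with the same proofs, for known margins. For $d=2$, $D_n$ is proportional to the criterion of Qu et al. (2010).

**Definition 1.** Two generators $\varphi$ and $\psi$ are *comparable* if $\varphi^{-1}/\psi^{-1}$ is monotone on $(0,1)$.

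**Remark 1.** Compositional monotonicity of a family $(\varphi_\theta)$ on an interval requires that, for $k>1$, the value $\varphi_\theta(k\varphi_\theta^{-1}(u))$ be monotone in $\theta$, and strictly so where it is positive. Any two distinct members $\varphi,\psi$ of such a family are comparable. Indeed, suppose that $\varphi^{-1}/\psi^{-1}$ had the same value at $v<u$, and take $k=\psi^{-1}(v)/\psi^{-1}(u)$. Both compositions would then equal $v>0$, which is excluded. So the ratio is injective and continuous, hence monotone.

## 3. Archimedean copula identification, estimation and selection

### 3.1. Bivariate identification

We first show that some restriction is needed when only pairs are used. The example rests on the classical fact that the law of a quotient does not determine the law of its terms; see Kotlarski (1967).

**Proposition 1.** *Let $d\ge2$ and $\psi(x)=e^{-x}$. There is a strict $\varphi_*\in\mathcal G_d$ with $C_{\varphi_*}\ne C_\psi$ for which $Y_i/(Y_i+Y_j)$ is uniform for all $i\ne j$.*

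**Proof.** Let $B\sim\mathrm{Beta}(1,d-1)$ and $G\sim\mathrm{Gamma}(d)$ be independent, so that $BG$ is standard exponential. Put
$$\varphi_*(x)=P(B/G>x)=E(1-xG)_+^{d-1}.$$
This generator is in $\mathcal G_d$ by Lemma 1. It is bounded below by a multiple of $x^{-d}$ at infinity, so it is strict and does not generate the independence copula. The $U_j$ are independent, so the $Y_j$ are independent copies $B_j/G_j$ of $B/G$. Hence $Y_i/Y_j=(B_iG_j)/(B_jG_i)$ is a quotient of two independent standard exponential variables. □

For $d=2$ the example is $\varphi_*(x)=1-2x+(1+2x)e^{-1/x}$.

**Theorem 1.** *Let $\psi,\varphi\in\mathcal G_2$. Then $C_\varphi=C_\psi$ under either of the following conditions:*

(a) *$V_2$ is uniform and $\varphi$ is comparable with $\psi$;*

(b) *$\mathrm{RIC}(\varphi)=0$.*

**Proof.** Let $T=\varphi^{-1}\circ\psi$ on $(0,x_\psi)$, so that $Y_j=T(X_j)$. It suffices to show that $h(x)=T(x)/x$ is constant.

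(a) Since $T$ is increasing and $h$ is monotone,
$$|\log(Y_1/Y_2)|-|\log(X_1/X_2)|=\pm|\log(h(X_1)/h(X_2))|$$
with a non-random sign. The two terms on the left have the same finite mean, so $h(X_1)=h(X_2)$ almost surely. For $0<x<x'<x_\psi$, the event $\{X_1\le x,\ X_2>x'\}$ has probability $\psi(x')-\psi(x+x')>0$. Monotonicity of $h$ now gives $h(x)=h(x')$.

(b) We use an $L^1$ contraction argument in the spirit of Crandall and Tartar (1980). Fix $x_0\in(0,x_\psi)$ and rescale $\varphi$ so that $T(x_0)=x_0$. Then $g=\varphi-\psi$ is absolutely continuous and $g(0)=g(x_0)=0$. By $H_\varphi=K_\varphi$ and Lemma 1, for almost every $y\in(0,x_0)$,
$$N(y):=P(Y_1+Y_2>y)-P(X_1+X_2>y)=g(y)-yg'(y).$$
Write $\tilde a=\min(a,x_0)$. Since $Y_j$ and $X_j$ are decreasing functions of the same $U_j$, we have $E|\tilde Y_j-\tilde X_j|=\int_0^{x_0}|g|$. Integration by parts gives
$$\int_0^{x_0}N\,\mathrm{sgn}(g)=2\int_0^{x_0}|g|=E\big(|\tilde Y_1-\tilde X_1|+|\tilde Y_2-\tilde X_2|\big).$$
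On the other hand, $X_2>x_0$ implies $Y_2>x_0$, so that
$$\int_0^{x_0}|N|\le E\big|\min(Y_1+Y_2,x_0)-\min(X_1+X_2,x_0)\big|\le E\big[(|\tilde Y_1-\tilde X_1|+|\tilde Y_2-\tilde X_2|)\,1\{X_2\le x_0\}\big].$$
Consequently $\tilde Y_1=\tilde X_1$ almost surely on $\{X_2>x_0\}$. On this event $X_1$ has the sub-density $|\psi'(x+x_0)|$, which is positive for $x<x_\psi-x_0$. Thus $T(x)=x$ for all small $x$. Undoing the rescaling, we obtain $h(x_0)=h(0+)$ for every $x_0$. □

### 3.2. Multivariate identification

For frailty models, three coordinates are enough.

**Theorem 2.** *Let $d\ge3$, let $\psi$ be completely monotone, and let $\varphi\in\mathcal G_2$. If $V_{3,w}$ is uniform for every $w\in(0,1/2]$, then $C_\varphi=C_\psi$.*

**Proof.** Put $\sigma=\psi^{-1}\circ\varphi$, with values in $[0,\infty]$. Given the frailty $M$, the $Y_j$ are independent with survival function $e^{-M\sigma(y)}$. Define the continuous random function $\xi(a)=e^{-M\sigma(aY_3)}$, $a\ge0$. The hypothesis and exchangeability give
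$$E\,\xi(a)\xi(b)=P(Y_1>aY_3,\ Y_2>bY_3)=\frac1{1+a+b}=\sum_{k\ge0}\rho_k(a)\rho_k(b),\tag{2}$$
where $\rho_k(a)=a^k/(1+a)^{k+1}$.

*Step 1: $\sigma$ is analytic.* The sequences $(\rho_k(a))_{k\ge0}$, $a\ge0$, span a dense subspace of $\ell^2$, because a power series that vanishes on $[0,1)$ is zero. By (2), the map $(\rho_k(a))_k\mapsto\xi(a)$ extends to a linear isometry from $\ell^2$ into $L^2(P)$. Hence
$$\xi(a)=\sum_k\zeta_k\rho_k(a)\quad\text{in }L^2(P),$$
with orthonormal random variables $\zeta_k$.

Almost surely $\sum_k|\zeta_k|z^k<\infty$ for all $z\in(0,1)$, so the series defines an analytic function on $\mathrm{Re}\,a>-1/2$. Almost surely this function equals $\xi$ at all non-negative rationals, and therefore on $[0,\infty)$.

Fix one such outcome. The function $\xi$ is analytic and non-increasing with $\xi(0)=1$, so it has no zero on $[0,\infty)$. It follows that the deterministic function $\sigma$ is finite and extends analytically to a neighbourhood of $[0,\infty)$. Write $\sigma(y)=\sum_{r\ge1}s_ry^r$ near zero.

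*Step 2: $\sigma$ is linear.* Each derivative $\xi^{(k)}(0)=\sum_{j\le k}\zeta_j\rho_j^{(k)}(0)$ is square integrable, and (2) yields
$$E\,\xi^{(k)}(0)\xi^{(l)}(0)=(-1)^{k+l}(k+l)!\,.\tag{3}$$
Let $r\ge2$, and suppose that $s_j=0$ for $2\le j<r$. Expanding $e^{-M\sigma(aY_3)}$ in $a$ gives
$$\xi^{(r)}(0)\,\xi(0)-\xi^{(r-1)}(0)\,\xi'(0)=-r!\,s_r\,MY_3^r .$$
The left side has mean zero by (3), and $MY_3^r>0$. Hence $s_r=0$. By induction and analyticity, $\sigma(y)=s_1y$ on $[0,\infty)$. □

With four coordinates no frailty is needed, and identification becomes quantitative. For $0\le\epsilon\le1$ put
$$\beta(\epsilon)=\min_{0\le u\le1-\epsilon}P\big(U_1,U_2\in(u,u+\epsilon]\big).$$

**Lemma 2.** *The function $\beta$ is non-decreasing, and*
$$C_\psi(u,u)+C_\psi(v,v)-2C_\psi(u,v)\ge\beta(|u-v|).\tag{4}$$
*If $\psi\in\mathcal G_3$ is strict, then $\beta(\epsilon)>0$ for $\epsilon>0$. If $\psi$ is completely monotone, then $\beta(\epsilon)\ge\epsilon^2$.*

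**Proof.** The left side of (4) is the probability that both $U_1$ and $U_2$ lie between $u$ and $v$. This gives (4), and monotonicity is clear.

If $\psi\in\mathcal G_3$ is strict, then $-\psi'$ is positive, convex and tends to zero, so it is strictly decreasing. Thus $\psi$ is strictly convex. The left side of (4) equals $\psi(2x)+\psi(2x')-2\psi(x+x')$ with $x=\psi^{-1}(u)$ and $x'=\psi^{-1}(v)$. It is therefore positive for $u\ne v$, including when $x$ or $x'$ is infinite. Continuity and compactness give $\beta(\epsilon)>0$.

The last claim is Jensen's inequality after conditioning on $M$. □

The next proof finds a combination of the three simplex statistics whose mean is an integral of the non-negative quantity in (4). It uses the polarization identity familiar from energy distances (Székely and Rizzo, 2013). The role of four coordinates resembles that of the four-cycle for quasi-random graphs (Chung et al., 1989).

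**Theorem 3.** *Let $d\ge4$, $\psi\in\mathcal G_d$ and $\varphi\in\mathcal G_2$. Suppose that $\Delta(\varphi)\le\delta$ for some $\delta\in(0,1/2]$. Then $\varepsilon=\|C_\varphi-C_\psi\|_\infty$ satisfies*
$$\varepsilon\,\beta(\varepsilon/2)\le320\,\delta\log(1/\delta).\tag{5}$$
*In particular, if $\psi$ is strict and $D(\varphi)=0$, then $C_\varphi=C_\psi$. If $\psi$ is completely monotone, then*
$$\|C_\varphi-C_\psi\|_2\le19\,\delta^{1/2}\log(1/\delta),\qquad\|C_\varphi-C_\psi\|_\infty\le11\,\{\delta\log(1/\delta)\}^{1/3}.\tag{6}$$

**Proof.** Put $\ell=\log(1/\delta)\ge\log2$. For $w\in(0,1/2]$ and $y>0$ let
$$p(y)=P(Z_w>y),\qquad e_w(y)=p(y)-\varphi(y)=(C_\psi-C_\varphi)\big(\varphi((1-w)y),\varphi(wy)\big).$$
By symmetry of the copulas, $\varepsilon=\max_{w,y}|e_w(y)|$. We claim that, for every $w$,
$$\int_0^\infty\beta\big((|e_w(y)|-2\delta)_+\big)\frac{dy}y\le80\,\delta\ell .\tag{7}$$

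*Step 1: small $w$.* Exchangeability and the bound on $F_{2,w}$ give
$$P(Y_i\le sY_j)\le s+\delta\qquad(i\ne j,\ s>0).\tag{8}$$
By (1), $e_w(y)\le\varphi((1-w)y)-\varphi(y)\le w$. By (8), $-e_w(y)\le P(Y_1>y,\ Y_2\le wy)\le w+\delta$. So the integrand in (7) vanishes if $w\le\delta$. In Steps 2 and 3 we assume $w>\delta$.

*Step 2: a variable with non-negative mean.* Let $A=\min(Y_1,Y_2/\delta)$, $A'=\min(Y_3,Y_4/\delta)$ and $q(y)=P(A>y)$. By (8), $0\le\varphi(y)-q(y)\le2\delta$. Define
$$I(y)=1\{Z_w>y\}-1\{A>y\},\qquad I'(y)=1\{Z'_w>y\}-1\{A'>y\},\qquad \Xi=\int_0^\infty I(y)I'(y)\frac{dy}y .$$
Since $\delta A\le Z_w\le2A$, we have $\int|I(y)|\,dy/y=|\log(Z_w/A)|\le\ell$. Hence $|\Xi|\le\ell$ and Fubini's theorem applies.

The Archimedean form gives $C_\psi(u_1,u_2,u_3,u_4)=C_\psi(C_\psi(u_1,u_2),C_\psi(u_3,u_4))$. Therefore
$$E\,I(y)I'(y)=C_\psi(p,p)+C_\psi(q,q)-2C_\psi(p,q),$$
with $p$ and $q$ evaluated at $y$. By (4) and $|p-q|\ge|e_w|-2\delta$, the left side of (7) is at most $E\,\Xi$.

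*Step 3: the mean is controlled by the simplex part.* For $a,b>0$ we have $\int(1\{a>y\}-1\{b>y\})^2dy/y=|\log(a/b)|$. Polarization gives
$$2\,\Xi=|\log(Z_w/A')|+|\log(Z_w'/A)|-|\log(Z_w/Z_w')|-|\log(A/A')|.$$
Let $f(x)=\min(|\log x|,2\ell)$ and
$$2\,\Xi^*=f(Z_w/Y_3)+f(Z'_w/Y_1)-f(Z_w/Z'_w)-f(Y_1/Y_3).$$

Let $\Omega_0$ be the event that $Y_i>\delta Y_j$ for all distinct $i,j\le4$. By (8), $P(\Omega_0^c)\le24\delta$. On $\Omega_0$ we have $A=Y_1$ and $A'=Y_3$. Moreover $Y_1,Y_3,Z_w,Z_w'$ all lie between $\min_{j\le4}Y_j$ and $2\max_{j\le4}Y_j$, so their log-ratios are at most $2\ell$ in absolute value. Thus $\Xi=\Xi^*$ on $\Omega_0$, while $|\Xi-\Xi^*|\le3\ell$ everywhere.

Each of the four ratios in $\Xi^*$ is distributed as $V/(1-V)$, where $V$ is one of the $V_{k,w}$. The function $v\mapsto f(v/(1-v))$ has total variation $4\ell$. Hence each of the four expectations is within $4\ell\delta$ of the common value obtained for uniform $V$. So $E\,\Xi^*\le8\ell\delta$ and $E\,\Xi\le8\ell\delta+72\ell\delta$. This proves (7).

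*Step 4: the uniform bound.* Inequality (5) is trivial if $\varepsilon\le8\delta$. Otherwise, choose $w$ and $y_0$ with $|e_w(y_0)|=\varepsilon$. The function $p$ is non-increasing, and $\varphi$ is $1$-Lipschitz in $\log y$ by (1). So $|e_w|\ge3\varepsilon/4$ on an interval of logarithmic length $\varepsilon/4$. This interval lies to the left of $y_0$ if $e_w(y_0)>0$, and to the right otherwise. On it $|e_w|-2\delta\ge\varepsilon/2$, and (5) follows from (7).

Letting $\delta\downarrow0$ in (5) and using Lemma 2 proves the identification statement. Lemma 2 also gives the second bound in (6).

*Step 5: the $L^2$ bound.* On $\{u\le v\}$ substitute $u=\varphi((1-w)y)$ and $v=\varphi(wy)$. By (1),
$$du\,dv\le\frac{dw}{w(1-w)}\,\frac{dy}{y}.$$
Use $e^2\le8\delta^2+2(|e|-2\delta)_+^2$, symmetry, Step 1, and (7) with $\beta(\epsilon)\ge\epsilon^2$. This gives
$$\|C_\varphi-C_\psi\|_2^2\le8\delta^2+4\cdot80\,\delta\ell\int_\delta^{1/2}\frac{dw}{w(1-w)}\le8\delta^2+320\,\delta\ell^2\le361\,\delta\ell^2 .\qquad\square$$

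**Remark 2.** The transformation of Hering and Hofert (2015), without its radial component, is a one-to-one recoding of the simplex part. By Theorems 2 and 3, the joint law of the remaining components identifies the copula if $d\ge3$ and $\psi$ is completely monotone, or if $d\ge4$ and $\psi$ is strict. We make no claim about the scalar summaries of these components used by Hofert et al. (2013).

### 3.3. Strong consistency and model selection

Let $\mathcal M\subset\mathcal G_d$ be any model that contains $\psi$. Fix $\lambda\ge0$ and put $L=D+\lambda\,\mathrm{RIC}$ and $L_n=D_n+\lambda\,\mathrm{RIC}_n$. Let $\hat\varphi_n\in\mathcal M$ be any sequence such that
$$L_n(\hat\varphi_n)\le\inf_{\varphi\in\mathcal M}L_n(\varphi)+o(1)\quad\text{almost surely}.\tag{9}$$
Exact minimizers qualify whenever they exist. The choice $\lambda=0$ gives the pure simplex estimator.

**Theorem 4.** *Suppose that one of the following holds:*

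(i) *$d\ge4$ and $\psi$ is strict;*

(ii) *$d\ge3$ and $\psi$ is completely monotone;*

(iii) *$d\ge2$ and every member of $\mathcal M$ is comparable with $\psi$;*

(iv) *$d\ge2$ and $\lambda>0$.*

*Then $C_{\hat\varphi_n}\to C_\psi$ uniformly on $[0,1]^d$, almost surely.*

**Proof.** Let $\mu_n$ be the empirical law of the pseudo-observations. By the Glivenko–Cantelli theorem, applied to the joint law and to the margins, $\mu_n$ converges weakly to the law of $U$ almost surely. Fix an outcome for which this convergence and (9) hold.

*Step 1: continuity.* Let $\varphi_n,\varphi\in\mathcal G_2$, and suppose that $\varphi_n^{-1}\to\varphi^{-1}$ locally uniformly on $(0,1)$. Then $\varphi_n\to\varphi$ and $C_{\varphi_n}\to C_\varphi$ uniformly.

By the extended continuous mapping theorem, the laws under $\mu_n$ of the variables $V_{k,w}$ and $C_{\varphi_n}(U_1,U_2)$, computed with $\varphi_n$, converge weakly to their population counterparts for $\varphi$. Likewise $K_{\varphi_n}\to K_\varphi$ weakly. The distribution functions thus converge almost everywhere, and dominated convergence gives $L_n(\varphi_n)\to L(\varphi)$. The same holds along subsequences.

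In particular $L_n(\psi)\to0$, so $L_n(\hat\varphi_n)\to0$ by (9).

*Step 2: compactness.* Rescale so that $Q_n=\hat\varphi_n^{-1}$ satisfies $Q_n(1/2)=1$. Let $F^n$ be the empirical distribution function of $V_2$ computed with $\hat\varphi_n$. It converges to the identity in $L^2$, and hence uniformly, because it is monotone.

For $0<u<v<1$, the open set $\{u_1>v,\ u_2<u\}$ has probability $\pi(u,v)=u-C_\psi(v,u)>0$. On this set $V_2\le Q_n(v)/Q_n(u)$. The portmanteau theorem and the uniform convergence of $F^n$ give
$$\liminf_n\,Q_n(v)/Q_n(u)\ge\pi(u,v)>0 .$$
Thus $Q_n$ is bounded away from zero and infinity on compact subsets of $(0,1)$.

Each $Q_n$ is convex and decreasing, with $Q_n(v)\le2(1-v)$ for $v\ge1/2$. So every subsequence has a further subsequence that converges locally uniformly to a positive, convex, non-increasing function $Q$ with $Q(1-)=0$. Such a function is strictly decreasing, and it equals $\varphi^{-1}$ for some $\varphi\in\mathcal G_2$.

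*Step 3: identification.* By Step 1, $L(\varphi)=0$. In case (iii), comparability with $\psi$ passes to the limit. We obtain $C_\varphi=C_\psi$ from Theorem 3, Theorem 2, Theorem 1(a) and Theorem 1(b) in cases (i)–(iv), respectively. Every subsequence of $C_{\hat\varphi_n}$ therefore has a further subsequence converging uniformly to $C_\psi$. □

**Corollary 1.** *Assume the conditions of Theorem 4.*

(a) *Let $\mathcal M=\{\varphi_\theta:\theta\in\Theta\}$ with $\Theta\subset\mathbb R^p$, $\psi=\varphi_{\theta_0}$ and $\hat\varphi_n=\varphi_{\hat\theta_n}$. If*
$$\inf_{|\theta-\theta_0|\ge\epsilon}\|C_{\varphi_\theta}-C_\psi\|_\infty>0\quad\text{for every }\epsilon>0,\tag{10}$$
*then $\hat\theta_n\to\theta_0$ almost surely.*

(b) *Let $\mathcal M$ be the union of families $\mathcal M_1,\dots,\mathcal M_K$, with $\psi\in\mathcal M_1$ and $\inf_{\varphi\in\mathcal M_j}\|C_\varphi-C_\psi\|_\infty>0$ for $j\ge2$. Then, almost surely, $\mathcal M_1$ is the only family containing $\hat\varphi_n$ for all large $n$.*

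**Proof.** By Theorem 4, $\hat\varphi_n$ eventually leaves every set of generators whose copulas are bounded away from $C_\psi$. □

**Remark 3.** A compositionally monotonic family satisfies (iii), by Remark 1. It also satisfies (10), because $C_{\varphi_\theta}(u,u)=\varphi_\theta(2\varphi_\theta^{-1}(u))$ is strictly monotone in $\theta$ where it is positive. So Theorem 2 of Qu et al. (2010) is the special case $d=2$, $\lambda=0$, with known margins. Our proof does not use their Lemma 5, whose convexity assertion fails for the sets $\{u_2\le u_1^k\}$, $k>1$, that arise under independence.

**Remark 4.** For $d=2$, $\lambda=0$ and $\mathcal M=\mathcal G_2$, the constant sequence $\hat\varphi_n=\varphi_*$ of Proposition 1 satisfies (9) and is inconsistent. So (ii) does not extend to $d=2$.

### 3.4. Rate of convergence

For the rate we assume that, for some $\kappa>0$,
$$x|\psi'(x)|\ge\kappa\,\psi(x)(1-\psi(x)),\qquad x>0.\tag{11}$$
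Put $a_n=n^{-1/2}(\log n)^{3/2}$. Below, $c$ denotes constants that may change from line to line. The next lemma adapts the usual chaining argument for planar lower layers (Dudley, 1999) to unbounded densities and ranks.

**Lemma 3.** *If $d\ge4$ and $\psi\in\mathcal G_d$ is strict and satisfies (11), then almost surely*
$$\sup_{\varphi\in\mathcal G_2}\max_k\sup_{w,t}|F^n_{k,w}(t)-F_{k,w}(t)|=O(a_n).$$

**Proof.** *Step 1: chains of cells.* Let $u=\psi(x)$ and $v=\psi(x')$. Since $\psi''$ is non-increasing, $x\psi''(x+x')\le|\psi'(x')|$. The density of $(U_1,U_2)$ therefore satisfies
$$\frac{\psi''(x+x')}{\psi'(x)\psi'(x')}\le\frac1{x|\psi'(x)|}\le\frac1{\kappa u(1-u)},$$
and the same bound holds with $v$ in place of $u$.

Divide the unit square into $N^2$ equal half-open cells, and put $i^*=\min(i,N+1-i)$. Cell $(i,j)$ has probability at most $c/(N\max(i^*,j^*))$. For $i^*=j^*=1$ this follows from the uniform margins.

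Call a set of cells a *chain* if it is totally ordered coordinatewise. A chain has fewer than $2N$ cells, and at most $8m$ of them satisfy $\max(i^*,j^*)\le m$. Hence
$$P\big((U_1,U_2)\text{ lies in a given chain}\big)\le c\log(2N)/N.\tag{12}$$

*Step 2: known margins.* Call a Borel set $A\subset(0,1)^2$ *monotone* if it is stable under increasing the first coordinate and decreasing the second. The cells that meet both $A$ and its complement form a chain. There are at most $\binom{2N}N\le4^N$ monotone unions of cells.

Each event $\{V_{k,w}\le t\}$ is built by unions and intersections, in a pattern depending only on $k$, from at most four events $\{Y_i\le sY_j\}$. Each of these has the form $\{(U_i,U_j)\in A\}$ with $A$ monotone. Let $\mathcal B$ be the class of all sets built in these patterns from arbitrary monotone sets.

For $B\in\mathcal B$ and $N=2^r$, replace each $A$ by the union of the cells that it contains, or by the union of the cells that it meets. This gives sets $B_r\subset B\subset B^r$, with $B_r$ increasing and $B^r$ decreasing in $r$. Put $B_0=\emptyset$. As $B$ varies, the sets $B_r\setminus B_{r-1}$ and $B^r\setminus B_r$ take at most $\exp(c2^r)$ values. By (12), each has probability at most $cr2^{-r}$.

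Let $P_n$ be the empirical law of the unobserved sample from $C_\psi$, and let $r_n=\lceil\frac12\log_2n\rceil$. By Bernstein's inequality and a union bound, with probability $1-O(n^{-2})$, all these sets with $r\le r_n$ satisfy
$$|P_n-P|\le c\Big\{\sqrt{r(1+2^{-r}\log n)/n}+(2^r+\log n)/n\Big\}.$$
The sum of these bounds over $r\le r_n$ is $O(a_n)$, and so is $P(B^{r_n}\setminus B_{r_n})$. The Borel–Cantelli lemma gives $\sup_{\mathcal B}|P_n-P|=O(a_n)$ almost surely.

*Step 3: ranks.* Let $\tau_j$ be the piecewise linear increasing bijection of $[0,1]$ that sends the $i$th order statistic of the $j$th coordinate to $i/(n+1)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, almost surely $\max_j\|\tau_j-\mathrm{id}\|_\infty\le1/N$ for large $n$, with an integer $N\asymp\sqrt{n/\log n}$. The preimage $\tilde B$ of $B\in\mathcal B$ under these maps is again in $\mathcal B$, and $\mu_n(B)=P_n(\tilde B)$.

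Suppose that exactly one of a point and its image belongs to a monotone set $A$. Then the $3\times3$ block of cells centred at the cell of that point meets both $A$ and its complement. Within each of the nine residue classes of $(i,j)$ modulo $3$, the centres of such blocks form a chain. By (12), $P(\tilde B\,\triangle\,B)=O(a_n)$ uniformly in $B$. Together with Step 2, this proves the lemma. □

**Theorem 5.** *Let $d\ge4$, and let $\psi\in\mathcal M\subset\mathcal G_d$ be completely monotone and satisfy (11). Suppose that $\tilde\varphi_n\in\mathcal M$ and $\Delta_n(\tilde\varphi_n)\le\inf_{\mathcal M}\Delta_n+O(a_n)$ almost surely. Then, almost surely,*
$$\|C_{\tilde\varphi_n}-C_\psi\|_2=O\big(n^{-1/4}(\log n)^{7/4}\big),\qquad\|C_{\tilde\varphi_n}-C_\psi\|_\infty=O\big(n^{-1/6}(\log n)^{5/6}\big).$$

**Proof.** Lemma 3 and $\Delta(\psi)=0$ give $\Delta(\tilde\varphi_n)=O(a_n)$. Apply (6). □

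## 4. Examples

### 4.1. Standard families

The Clayton ($\theta>0$), Gumbel, Frank ($\theta>0$), Ali–Mikhail–Haq ($0\le\theta<1$) and Joe generators are completely monotone. For each of them, the continuous positive function $x|\psi'|/\{\psi(1-\psi)\}$ has limit $1$ or $1/\theta$ at zero, and limit $1/\theta$ or $\infty$ at infinity. So (11) holds. For $d\ge3$, the simplex criterion may thus be minimized consistently over the union of the five families. By Corollary 1(b), it eventually rejects every family whose copulas are bounded away from the true one.

The same applies to the two-parameter generators $(1+x^{1/b})^{-1/a}$, $a>0$, $b\ge1$. This family is outside the scope of compositional monotonicity. If $b>b'$ and $ab<a'b'$, the ratio $(u^{-a}-1)^b/(u^{-a'}-1)^{b'}$ tends to zero at both ends of $(0,1)$, so the two generators are not comparable.

### 4.2. Optimality of the exponent

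**Proposition 2.** *For every $d\ge4$ there are a completely monotone $\psi$ satisfying (11) and generators $\varphi_\epsilon\in\mathcal G_d$ such that*
$$\Delta(\varphi_\epsilon)=O(\epsilon^2),\qquad\liminf_{\epsilon\downarrow0}\ \epsilon^{-1}\|C_{\varphi_\epsilon}-C_\psi\|_2>0 .$$

**Proof.** Let $\psi_0(x)=e^{-\sqrt x}$, $b=e^\pi$ and $h(x)=\cos(\log x)$. Put
$$\psi(x)=\tfrac12\psi_0(x)+\tfrac12\psi_0(x/b),\qquad\sigma_\epsilon(y)=ye^{\epsilon h(y)},\qquad\varphi_\epsilon=\psi\circ\sigma_\epsilon .$$
The generator $\psi$ is completely monotone. It satisfies (11), since the ratio considered in Section 4.1 has limits $1/2$ and $\infty$.

*The candidates are $d$-monotone.* By induction, $(-x)^k\psi_0^{(k)}(x)=\psi_0(x)P_k(\sqrt x)$, where $P_k$ is a polynomial with positive coefficients in exactly the degrees $1,\dots,k$. Hence $x^j|\psi^{(j)}(x)|\le c\,x^k|\psi^{(k)}(x)|$ for $1\le j\le k\le d$. Also $y\sigma_\epsilon'=(1+O(\epsilon))\sigma_\epsilon$, and $y^j\sigma_\epsilon^{(j)}=O(\epsilon)\sigma_\epsilon$ for $2\le j\le d$, uniformly in $y$. Faà di Bruno's formula gives
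$$y^k\varphi_\epsilon^{(k)}(y)=(1+O(\epsilon))\,\sigma_\epsilon(y)^k\psi^{(k)}(\sigma_\epsilon(y)),\qquad k\le d,$$
uniformly in $y$. So $\varphi_\epsilon\in\mathcal G_d$ for small $|\epsilon|$.

*The discrepancy is quadratic.* The vector $X$ equals $X^0$ or $bX^0$, each with probability $1/2$, where $X^0$ has survival function $\psi_0(\sum x_j)$. The vector $(\sigma_\epsilon^{-1}(X^0_j))_{j\le4}$ has density
$$f_\epsilon(y)=\psi_0^{(4)}(\Sigma)\prod_{j\le4}\sigma'_\epsilon(y_j),\qquad\Sigma=\sum_{j\le4}\sigma_\epsilon(y_j).$$
We have $Y_j=\sigma_\epsilon^{-1}(X_j)$ and $\sigma_\epsilon^{-1}(bx)=b\,\sigma_{-\epsilon}^{-1}(x)$. Since the $V_{k,w}$ are scale invariant, their laws are those obtained from the density $(f_\epsilon+f_{-\epsilon})/2$. Under $f_0$ they are uniform.

For $|\epsilon|\le1/2$,
$$|\partial_\epsilon^2f_\epsilon(y)|\le c\sum_{i=0}^2\Sigma^i|\psi_0^{(4+i)}(\Sigma)|\prod_{j\le4}\sigma_\epsilon'(y_j).$$
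After the substitution $x_j=\sigma_\epsilon(y_j)$, the integral of the right side is a finite constant that does not depend on $\epsilon$. Thus $\|f_\epsilon+f_{-\epsilon}-2f_0\|_1=O(\epsilon^2)$, and $\Delta(\varphi_\epsilon)=O(\epsilon^2)$.

*The copula error is linear.* The derivative of $C_{\varphi_\epsilon}(\psi(x),\psi(x'))$ at $\epsilon=0$ is
$$\psi'(x+x')\big\{(x+x')h(x+x')-xh(x)-x'h(x')\big\}.$$
This function is continuous and not identically zero, as the choice $x=x'$ shows. Fatou's lemma completes the proof. □

So the exponent $1/2$ in (6) cannot be increased. Moreover, for this $\psi$ and $\mathcal M=\mathcal G_d$, Lemma 3 shows that $\tilde\varphi_n=\varphi_{n^{-1/4}}$ satisfies the hypothesis of Theorem 5. Its $L^2$ error is at least of order $n^{-1/4}$. The $L^2$ rate of Theorem 5 is therefore sharp, up to logarithms, for the class of approximate minimizers that it covers. This is a limitation of the simplex criterion and not a minimax bound, since the empirical copula converges at the rate $n^{-1/2}$.

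## 5. Conclusion

Uniformity of the simplex part identifies an Archimedean copula among all candidates when $d\ge4$ and its generator is strict, or when $d\ge3$ and its generator is completely monotone. In these cases the rank-based simplex estimator is strongly consistent without any ordering, parametrization or compactness of the model. Pairs of coordinates do not suffice, but adding the bivariate radial criterion gives consistency for all generators in all dimensions.

Two identification questions remain open when the candidates are not comparable with the true generator. We do not know whether the simplex part alone identifies a non-strict generator when $d\ge3$, or a strict generator that is not completely monotone when $d=3$. We have also not treated the RIC based on the sum of more than two coordinates.

## References

Chung, F.R.K., Graham, R.L., Wilson, R.M., 1989. Quasi-random graphs. Combinatorica 9, 345–362.

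Crandall, M.G., Tartar, L., 1980. Some relations between nonexpansive and order preserving mappings. Proceedings of the American Mathematical Society 78, 385–390.

Dietrich, N.P., 2026. Archimedean copulas are uniquely determined by their Kendall distribution function in dimension $d\ge4$. arXiv:2611.41064.

Dudley, R.M., 1999. Uniform Central Limit Theorems. Cambridge University Press, Cambridge.

Genest, C., Nešlehová, J., Ziegel, J., 2011. Inference in multivariate Archimedean copula models. TEST 20, 223–256.

Genest, C., Rivest, L.-P., 1993. Statistical inference procedures for bivariate Archimedean copulas. Journal of the American Statistical Association 88, 1034–1043.

Hering, C., Hofert, M., 2015. Goodness-of-fit tests for Archimedean copulas in high dimensions. In: Innovations in Quantitative Risk Management. Springer, pp. 357–373.

Hofert, M., Mächler, M., McNeil, A.J., 2013. Archimedean copulas in high dimensions: Estimators and numerical challenges motivated by financial applications. Journal de la Société Française de Statistique 154 (1), 25–63.

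Kotlarski, I., 1967. On characterizing the gamma and the normal distribution. Pacific Journal of Mathematics 20, 69–76.

Kotz, S., Steutel, F.W., 1988. Note on a characterization of exponential distributions. Statistics & Probability Letters 6, 201–203.

Marshall, A.W., Olkin, I., 1988. Families of multivariate distributions. Journal of the American Statistical Association 83, 834–841.

McNeil, A.J., Nešlehová, J., 2009. Multivariate Archimedean copulas, $d$-monotone functions and $l_1$-norm symmetric distributions. Annals of Statistics 37, 3059–3097.

Qu, X., Zhou, J., Shen, X., 2010. Archimedean copula estimation and model selection via $l_1$-norm symmetric distribution. Insurance: Mathematics and Economics 46, 406–414.

Székely, G.J., Rizzo, M.L., 2013. Energy statistics: A class of statistics based on distances. Journal of Statistical Planning and Inference 143, 1249–1272.

Tsukahara, H., 2005. Semiparametric estimation in copula models. Canadian Journal of Statistics 33, 357–375.
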